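# Exact Lift-and-Cut for Multistage Stochastic Mixed-Integer Programs with Bounds Independent of Costs and Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Yang (2025) solve multistage stochastic mixed-integer programs by adding binary variables that locate the state in a partition into intervals and generating Lagrangian cuts in the lifted space. Their guarantee is asymptotic and assumes that all intervals shrink to points. We let the binary variables record residue classes instead. For finite scenario trees, bounded variables, integer constraint matrices and relatively complete recourse, the resulting algorithm stops with an exactly optimal policy. Continuous states are allowed. When the horizon $T$, the number of variables per node and the largest matrix entry are fixed, the number of Lagrangian duals solved is at most a polynomial in the size of the tree. This polynomial does not depend on the costs, probabilities, right-hand sides or variable bounds. For integer states, the bound on the number of binary variables added at a node is also independent of the size of the tree. That bound is doubly exponential in $T$, and we show that this growth is unavoidable for binary liftings that retain every state. The results are theoretical, and the constants are very large.

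## 1 Introduction

A multistage stochastic mixed-integer program (MS-SMIP) is posed on a scenario tree $\mathcal N$ with $T$ stages and root $1$. Node $n$ has parent $a(n)$ and children $\mathcal C(n)$, which are reached with conditional probabilities $q_{nm}>0$. It chooses a vector $u_n$, whose first $d\ge1$ coordinates form the state $x_n$ passed to its children. Given the incoming state $z$, its value function is

$$
Q_n(z)=\min\Big\{c_n^\top u_n+\sum_{m\in\mathcal C(n)}q_{nm}Q_m(x_n)\ :\ A_nu_n=B_nz+b_n,\ u_n\in U_n\Big\}.\tag{1}
$$

The set $U_n$ is defined by finite lower and upper bounds and by integrality of some coordinates. The optimal value is $V^*=Q_1(0)$.

The functions $Q_n$ can be nonconvex and discontinuous, so linear cuts in the state do not suffice. Yang and Yang (2025) partition the range of each state variable into intervals, attach binary indicators, and generate cuts that are linear in the enlarged state. Their main result, Theorem 8, says that the lower bounds converge to $V^*$ and that accumulation points of the root decisions are optimal. It assumes that every cell shrinks to a point and that the approximations contain the cuts at every lifted point. It bounds neither the number of cuts nor the number of binary variables. In their Example 3, the true cost of every iterate exceeds $V^*$ by one.

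We change the way the state is lifted and obtain finite termination, an optimal policy and explicit bounds on both numbers.

### 1.1 Literature Review

Lagrangian cuts are tight for binary states, and other states can be binarized exactly or approximately (Zou et al. 2019). Nonlinear cuts avoid binarization (Ahmed et al. 2022, Zhang and Sun 2022). The iteration bounds of Zhang and Sun concern $\varepsilon$-optimality and grow like the $d$-th power of the state diameter divided by $\varepsilon$. ReLU cuts (Deng and Xie 2024, Bansal and Küçükyavuz 2026) and scaled cuts (Romeijnders and van der Laan 2024) have asymptotic guarantees for general mixed-integer states.

The closest algorithm is that of Qu et al. (2026), who introduced cuts indexed by residue classes of the state. They treat bounded integer states and read a lattice off the congruences in the model. They observe that their cuts are tight when the value function is convex on each class. In general they add hinge cuts to close the remaining gap, and their finite convergence proof uses the finiteness of the state set.

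Periodicity of integer programming value functions goes back to Gomory (1965). Convexity on residue classes follows from Eisenbrand and Rothvoss (2026) for linear objectives and was proved by Ligthart (2026) for separable convex ones; see also Koutecký et al. (2026). Those results concern pure integer programs, with a modulus depending on the constraint matrix. As a tool, we prove a version for mixed-integer subtrees whose modulus does not depend on the number of nodes.

Our proofs adapt several other ideas:

- splitting kernel vectors of multistage matrices (Klein 2022, Klein and Reuter 2022);
- bounding the denominators of vertices (Brand et al. 2021), and restricting continuous linking variables to a lattice (Halbig et al. 2024);
- the proximity argument of Cook et al. (1986);
- encoding large coefficients by small ones in lower bounds (Jansen et al. 2021, Hunkenschröder et al. 2024).

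For pure integer programs in extensive form, fixed-parameter algorithms are known (Cslovjecsek et al. 2021, Klein and Reuter 2022). We do not improve their running times. Our subject is what decomposition by Lagrangian cuts can guarantee.

### 1.2 Contributions

All results hold under Assumption 1 below.

(i) We give a lift-and-cut algorithm that stops with an optimal policy (Theorem 9). It allows continuous states and discontinuous value functions, and all its cuts are linear in the lifted state.

(ii) For fixed horizon, block size and largest matrix entry, it solves polynomially many Lagrangian duals in $|\mathcal N|$, uniformly over all other data. To our knowledge, no bound of this kind was known for Lagrangian cutting-plane methods for MS-SMIP.

(iii) For fixed block size and largest entry, it adds $2^{2^{O(T)}}$ binary variables at a node with integer states. On some instances, every exact binary lifting that retains all states needs $2^{2^{\Omega(T)}}$ (Theorem 10).

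(iv) Scenario-wise interval lifting, ReLU cuts and binary expansion admit no bound independent of the state range, even with two stages (Proposition 11).

Section 2 establishes the structure of the value functions. Section 3 presents the algorithm and the main theorem. Section 4 proves the lower bounds, and Section 5 concludes. Two technical lemmas are proved in the appendix.

### 1.3 Notation and Assumptions

Let $\mathbb X_n$ be the box given by the bounds on $x_n$, and put $\mathbb X_{a(1)}=\{0\}$.

**Assumption 1.** *The tree is finite, and the following hold at every node $n$.*

*(A1) $A_n$ and $B_n$ are integer matrices with entries of absolute value at most $\Delta\ge1$, and $[A_n\ B_n]$ has at most $k$ columns. The costs, right-hand sides and bounds are real.*

*(A2) $Q_1(0)<\infty$. If $u_n$ satisfies the constraints of (1) for some $z\in\mathbb X_{a(n)}$, then $Q_m(x_n)<\infty$ for all $m\in\mathcal C(n)$.*

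Every instance satisfying Assumption 1 of Yang and Yang (2025) can be put in this form. One writes out the constraint sets with bounded auxiliary and slack variables, clears denominators in the matrices, and pads the states with zeros. Note that $k\ge2d$. Since all variables are bounded, each $Q_n$ has a finite lower bound $\underline\theta_n$ that can be read off the data.

Put $h_\tau=(k\Delta)^{(2k^2)^\tau}$ for $\tau\ge0$, and define

$$
\begin{gathered}
h=h_T,\qquad \eta=h_{T+1},\qquad J=h_{2T+1},\qquad H=d(dh)^d\le h^{2d+1},\\
L=\operatorname{lcm}(1,\dots,\eta),\qquad D=L^{2T},\qquad M=\operatorname{lcm}(1,\dots,J).
\end{gathered}\tag{2}
$$

Since $\eta^{2T+1}\le J$, the number $DL=L^{2T+1}$ divides $M$. Hanson (1972) proved $\operatorname{lcm}(1,\dots,j)<3^j$, so $\log_2M\le2J$.

The norm $\|\cdot\|$ is the maximum norm. We write $w'\sqsubseteq w$ if each $w'_j$ lies between $0$ and $w_j$. For $z',z\in\mathbb R^d$, we write $z'\preceq_\tau z$ if $f^\top z'$ lies between $0$ and $f^\top z$ for all $f\in\mathbb Z^d$ with $\|f\|\le h_\tau$. We abbreviate $\preceq_T$ to $\preceq$. Each of these relations implies $z'\sqsubseteq z$.

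We use two standard facts. A determinant of order at most $p$ with entries bounded by $g\ge1$ is at most $(pg)^p$ in absolute value. If a pointed cone in $\mathbb R^p$ is defined by integer rows with entries bounded by $g$, then each of its points is a nonnegative combination of at most $p$ integer vectors of the cone, each of norm at most $(pg)^p$.

## 2 Value Functions on Residue Classes

Let $\mathcal T(n)$ be the subtree rooted at $n$. Collect its variables in $w=(z,(u_m)_{m\in\mathcal T(n)})$, and write $z(w)$ for the incoming state. Call $w$ *feasible* if it satisfies all equations of the subtree and $u_m\in U_m$ for all $m$. Then $Q_n(z)$ is the minimum of a linear cost over the feasible $w$ with $z(w)=z$. Let $\mathcal K_n$ be the real vector space of solutions of the homogeneous equations of the subtree.

### 2.1 Convexity

**Lemma 1.** *Let $w\in\mathcal K_n$ and $v\in D\mathbb Z^d$ satisfy $2v\preceq z(w)$. Then there is an integer vector $w'\in\mathcal K_n$ with $z(w')=v$, $w'\sqsubseteq w$ and $\|w'\|\le h^T\|v\|$.*

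The proof is in Appendix A. The vector $w$ need not be integer, which is why the lemma applies to mixed-integer programs.

**Lemma 2.** *For every nonzero $z\in\mathbb R^d$ there is a nonzero $\gamma\in\mathbb Z^d$ with $\|\gamma\|\le H$ and $(\|z\|/H)\gamma\preceq z$.*

*Proof.* For every integer $f$ with $\|f\|\le h$ and $f^\top z\ge0$, impose $f^\top y\ge0$. These inequalities define a pointed cone containing $z$. Write $z$ as a nonnegative combination of at most $d$ nonzero integer vectors of this cone, each of norm at most $(dh)^d$. One of them, say $\gamma$, has a coefficient of at least $\|z\|/H$. Both $(\|z\|/H)\gamma$ and $z-(\|z\|/H)\gamma$ then lie in the cone, which is the claim. □

**Proposition 3.** *Let $\hat z\in\mathbb R^d$ be a convex combination $\sum_i\alpha_iz^i$ of points $z^i\in\hat z+M\mathbb Z^d$. Then $Q_n(\hat z)\le\sum_i\alpha_iQ_n(z^i)$.*

*Proof.* We first show that

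$$
Q_n(y+v)+Q_n(y'-v)\le Q_n(y)+Q_n(y')\qquad\text{if }v\in D\mathbb Z^d\text{ and }2v\preceq y'-y.\tag{3}
$$

Assume the right side is finite. Let $w$ and $\tilde w$ be optimal at $y$ and $y'$, and apply Lemma 1 to $\tilde w-w$. The vectors $w+w'$ and $\tilde w-w'$ satisfy the equations and the integrality conditions, and they lie coordinatewise between $w$ and $\tilde w$. They are therefore feasible, and their total cost is unchanged. This proves (3).

For $v\in D\mathbb Z^d$, the function $f(i)=Q_n(y+iv)$ on $\mathbb Z$ thus satisfies $f(i+1)+f(i'-1)\le f(i)+f(i')$ whenever $i'\ge i+2$. Hence $f$ is finite on an interval of integers and convex there. In other words, $Q_n$ is convex along every line of a coset of $D\mathbb Z^d$.

We may assume that all $Q_n(z^i)$ are finite. Fix a box containing the $z^i$, and let $Z$ be the finite set of points of $\hat z+M\mathbb Z^d$ in this box where $Q_n$ is finite. Among the probability vectors on $Z$ with mean $\hat z$, first minimize the expectation of $Q_n$ and then the expectation of $\|z\|_2^2$. Choose a vertex of the resulting face. It suffices to prove the claim for this vertex. We denote its positive weights by $\alpha_1,\dots,\alpha_e$ and its support by $z^1,\dots,z^e$. The support is affinely independent.

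Suppose two support points $y,y'$ satisfy $\|y'-y\|\ge2MH$. Lemma 2 gives a nonzero $v\in M\mathbb Z^d$ with $2v\preceq y'-y$. By (3), the points $y+v$ and $y'-v$ belong to $Z$. Move a small mass from $y$ to $y+v$ and the same mass from $y'$ to $y'-v$. This preserves the mean and does not increase the expectation of $Q_n$. It strictly decreases the second moment, because

$$
2v^\top\big(v-(y'-y)\big)\le-2\|v\|_2^2<0.
$$

This contradicts the choice of $\alpha$.

Consequently $z^i=\hat z+M\zeta^i$ with $\zeta^i$ integer and $\|\zeta^i\|<2H$. Cramer's rule applied to $\sum_i\alpha_i(1,\zeta^i)=(1,0)$ gives $\alpha_i=p_i/p$, with positive integers $p_i$ and

$$
p\le(2(d+1)H)^{d+1}\le h^{2(d+1)^2}\le\eta.
$$

Each partial sum $P_j=p_1+\dots+p_j$ divides $L$. The points $y^j=P_j^{-1}\sum_{i\le j}p_iz^i$ therefore lie in $\hat z+D\mathbb Z^d$. Since $y^j$ is on the segment from $y^{j-1}$ to $z^j$, convexity along lines gives

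$$
P_jQ_n(y^j)\le P_{j-1}Q_n(y^{j-1})+p_jQ_n(z^j).
$$

As $y^1=z^1$ and $y^e=\hat z$, the claim follows by induction on $j$. □

### 2.2 Admissible States

A continuous state can occupy infinitely many residue classes. We show that only a limited number of them are needed.

A *thin subtree* at $n$ is a connected part of $\mathcal T(n)$ that contains $n$ and in which each node has at most $d$ children. It has at most $(d+1)^{T-1}\le k^{T-1}$ nodes. Including $z$, it has at most $s=k^T$ variables. A *pattern* is a thin subtree in which each variable is labeled *free*, *lower*, *upper* or *other*. The number of patterns at $n$ is at most

$$
\Pi=(4|\mathcal N|)^s.
$$

The *system* $Ew=e$ of a pattern consists of the equations of its nodes and one equation $w_j=e_j$ for each variable that is not free. Let $y$ stand for either $z$ or $x_n$. The pattern *determines* $y$ if $Ew=0$ implies $y=0$.

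**Lemma 4.** *(a) Let $S$ be a set of coordinates such that every vector of $\mathcal K_n$ vanishing on $S$ has $y=0$. Then there is a thin subtree on which every pattern whose non-free variables are those in $S$ determines $y$.*

*(b) For each pattern that determines $y$, there are an integer $1\le\delta\le h$ and an integer matrix $F$ such that $Ew=e$ implies $y=Fe/\delta$. The matrix $F$ has at most $s$ nonzero columns, and its entries are bounded by $h$.*

The proof is in Appendix B.

**Proposition 5.** *Put $R_{a(1)}=\{0\}$. There are finite sets $R_n\subset[0,1)^d$ such that the sets $G_n=R_n+\mathbb Z^d$ have the following properties.*

*(a) If $z\in G_{a(n)}$ and $Q_n(z)<\infty$, then some optimal solution of (1) has $x_n\in G_n$.*

*(b) $|R_n|\le(\Pi h^d)^T$, and $R_n=\{0\}$ if all coordinates of $x_n$ are integer variables.*

*(c) If all right-hand sides and bounds lie in $\nu^{-1}\mathbb Z$ for a positive integer $\nu$, then $|R_n|\le(\nu L^T)^d$.*

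*Proof.* We construct the sets from the root downward. If all coordinates of $x_n$ are integer variables, take $R_n=\{0\}$.

Otherwise, consider each $r\in R_{a(n)}$ and each pattern at $n$ that determines $x_n$ and labels all of $z$ as *other*. Form a right-hand side $e^0$ as follows:

- use $b_m$ in the equations of node $m$, and $r$ for the variables $z$;
- use the corresponding bound for each variable labeled *lower* or *upper*;
- use $0$ for the remaining variables labeled *other*.

With $F$ and $\delta$ from Lemma 4(b), put into $R_n$ the fractional parts of all points of $Fe^0/\delta+\delta^{-1}\mathbb Z^d$.

Then $|R_n|\le|R_{a(n)}|\,\Pi h^d$, which gives (b). Since $\delta$ divides $L$, induction shows under the hypothesis of (c) that $R_n\subset(\nu L^t)^{-1}\mathbb Z^d$ in stage $t$. This gives (c).

For (a), let $z\in r+\mathbb Z^d$ with $r\in R_{a(n)}$. Fix $z$ and the integer variables of an optimal solution, and let $w$ be an optimal vertex of the remaining polytope. Let $S$ consist of $z$, the integer variables, and the continuous variables that are at a bound in $w$. No nonzero vector of $\mathcal K_n$ vanishes on $S$.

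Apply Lemma 4(a) with $y=x_n$. Label $z$ and the integer variables *other*, and label the remaining variables of $S$ by their bounds. The restriction of $w$ solves the system of this pattern with a right-hand side $e$ for which $e-e^0$ is integer. Hence $x_n=Fe/\delta\in G_n$. □

We call the points of $G_n$ *admissible*. Constructing these sets requires no optimization.

### 2.3 Corners

A *corner* of node $n$ is a point $z\in G_{a(n)}\cap\mathbb X_{a(n)}$ with $Q_n(z)<\infty$ for which no nonzero $v\in M\mathbb Z^d$ satisfies

$$
z\pm v\in\mathbb X_{a(n)}\quad\text{and}\quad Q_n(z+v)+Q_n(z-v)\le2Q_n(z).
$$

Every cut stored by the algorithm will be determined by a modulus and at most $d+1$ corners. The next bound is the reason that the size of the boxes does not affect the number of cuts.

**Proposition 6.** *Every node has at most $W=\Pi^{T+1}M^{3d}$ corners.*

*Proof.* Let $z$ be a corner, and let $w$ be optimal at $z$. Put $\beta=h^TMH$. Let $S$ be the set of coordinates of $w$ within distance $\beta$ of one of their bounds, where the bounds on $z$ are those of $\mathbb X_{a(n)}$.

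Suppose that $g\in\mathcal K_n$ vanishes on $S$ and has $z(g)\ne0$. Scale it so that $\|z(g)\|=2MH$. Lemma 2 gives a nonzero integer $\gamma$ with $\|\gamma\|\le H$ and $2M\gamma\preceq z(g)$. Lemma 1 then gives an integer $g'\in\mathcal K_n$ with $z(g')=M\gamma$, $g'\sqsubseteq g$ and $\|g'\|\le\beta$. Since $g'$ vanishes on $S$, both vectors $w\pm g'$ are feasible and have their incoming states in the box. Their average cost is $Q_n(z)$, which contradicts the definition of a corner.

Lemma 4(a) therefore assigns to the corner a pattern that determines $z$. We label each of its variables in $S$ by a bound within distance $\beta$.

Suppose two corners $z,\tilde z$ receive the same pattern. The difference of their optimal solutions solves its system with a right-hand side of norm at most $\beta$. By Lemma 4(b), $\|z-\tilde z\|\le sh\beta$. Moreover,

$$
sh\beta+1\le h^{T+2d+4}M\le\eta^{2T+1}M\le M^2.
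$$

Each pattern thus accounts for at most $M^{2d}$ corners in each coset of $\mathbb Z^d$. The number of cosets is $|R_{a(n)}|\le\Pi^Th^{dT}\le\Pi^TM^d$, and the bound follows. □

## 3 Lift-and-Cut Algorithm

### 3.1 Lifted Lagrangian Cuts

Let $\mu_0<\mu_1<\cdots$ be the distinct values of $\operatorname{lcm}(1,\dots,i)$, namely $1,2,6,12,60,\dots$. Each divides the next, and $M$ is among the first $J$ of them. Each node $n$ has a *level* $j=j_n$, initially zero, and a *modulus* $\mu_j$. An admissible state has a unique expansion

$$
x_n=r+\sum_{i=1}^{j}\mu_{i-1}\delta_i+\mu_j\zeta,\qquad r\in R_n,\quad\delta_i\in\{0,\dots,\mu_i/\mu_{i-1}-1\}^d,\quad\zeta\in\mathbb Z^d.\tag{4}
$$

The lifting variables $\lambda$ are the binary digits of the $\delta_i$, together with a binary code for $r$. To link $r$ to its code, write both as convex combinations, with common weights, of the elements of $R_n$ and of their distinct codes. A binary code forces all the weight onto one element. The number of lifting variables is at most

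$$
\lceil\log_2|R_n|\rceil+2d\log_2\mu_j.\tag{5}
$$

Raising the level appends new variables and leaves the old ones unchanged.

A *cut* for a child $m$ of $n$ is a pair $(C,\ell)$. Here $C\subseteq G_n$ is a coset of $\mu_i\mathbb Z^d$ for some $i\le j_n$, and $\ell$ is an affine function. The cut is *valid* if $\ell\le Q_m$ on $C\cap\mathbb X_n$.

Membership in $C$ means that the lifting variables $\lambda^{[i]}$ present at level $i$ equal a certain binary vector $\hat\lambda$. As in Laporte and Louveaux (1993), we impose the cut as

$$
\theta_m\ge\ell(x_n)-\Omega\,\|\lambda^{[i]}-\hat\lambda\|_1,\qquad\Omega=\max\Big\{0,\ \max_{\mathbb X_n}\ell-\underline\theta_m\Big\}.
$$

This inequality is linear in $(x_n,\lambda)$ for binary $\lambda$. Outside $C$ it is implied by $\theta_m\ge\underline\theta_m$. The stored cuts therefore define the function

$$
\phi_m(x)=\max\big(\{\underline\theta_m\}\cup\{\ell(x):(C,\ell)\text{ is stored for }m,\ x\in C\}\big).
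$$

The node problem is the mixed-integer linear program

$$
(P_n)\qquad\underline Q_n(z)=\min\Big\{c_n^\top u_n+\sum_{m\in\mathcal C(n)}q_{nm}\phi_m(x_n):A_nu_n=B_nz+b_n,\ u_n\in U_n,\ x_n\in G_n\Big\}.
$$

Raising $j_n$ does not change $\underline Q_n$.

**Lemma 7.** *Suppose all stored cuts are valid, and let $z\in G_{a(n)}\cap\mathbb X_{a(n)}$. Then $\underline Q_n(z)\le Q_n(z)$, and one side is finite if and only if the other is.*

*Proof.* If $Q_n(z)$ is finite, the solution in Proposition 5(a) is feasible for $(P_n)$ and costs at most $Q_n(z)$ there. If $(P_n)$ is feasible, then (A2) gives $Q_n(z)<\infty$. □

For a class $C\subseteq G_{a(n)}$, let $Z(C)$ be the finite set of points of $C\cap\mathbb X_{a(n)}$ where these functions are finite. The Lagrangian dual at $\hat z\in Z(C)$ is

$$
(D_n)\qquad\max_\pi\ \min_{z\in Z(C)}\big\{\underline Q_n(z)+\pi^\top(\hat z-z)\big\}.
$$

Its inner problem is $(P_n)$ with $z$ as a variable in $C\cap\mathbb X_{a(n)}$. It is the dual of the linear program

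$$
\min\Big\{\sum_{z\in Z(C)}\alpha_z\underline Q_n(z):\sum_z\alpha_z(1,z)=(1,\hat z),\ \alpha\ge0\Big\}.
$$

To *solve* $(D_n)$ means to find an optimal basis of this program, as simplex-based column generation does. The output is an affine basis $z^0,\dots,z^e$ of $Z(C)$ with $e\le d$, and an affine function $\ell$, such that

$$
\ell\le\underline Q_n\text{ on }Z(C),\qquad\ell(z^i)=\underline Q_n(z^i)\text{ for all }i,\qquad\hat z\in\operatorname{conv}\{z^0,\dots,z^e\}.\tag{6}
$$

### 3.2 Algorithm and Exact Convergence Results

Proposition 3 concerns $Q_n$ and says nothing about $\underline Q_n$. The algorithm therefore makes the approximation exact at the basis points as well as at $\hat z$. If the cut is still not tight, it refines the classes.

**Algorithm 1.** Start with all levels zero and no stored cuts, and put $x^*_{a(1)}=0$. For each node $n$, in order of stage, let $u_n^*$ be the decision returned by $\mathrm{Eval}(n,x^*_{a(n)})$.

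The procedure $\mathrm{Eval}(n,\hat z)$ repeats the following *round* until it returns.

1. Put $C=\hat z+\mu\mathbb Z^d$, where $\mu$ is the modulus of $a(n)$. Solve $(D_n)$ to obtain $\ell$ and $z^0,\dots,z^e$.
2. Call $\hat z,z^0,\dots,z^e$ the *probes*. At each probe $z$, solve $(P_n)$. Let $u(z)$ be an optimal solution, with state $x(z)$.
3. For each probe $z$ and each child $m$, obtain a cut $(C',\ell')$ from $\mathrm{Eval}(m,x(z))$. Store it for $m$ if $\ell'(x(z))>\phi_m(x(z))$.
4. If Step 3 stored a cut for a child of $n$, start a new round. Otherwise, if $\ell(\hat z)=\underline Q_n(\hat z)$, return $u(\hat z)$ and $(C,\ell)$. Otherwise raise the level of $a(n)$ by one and start a new round.

At the root we take $\mu=1$. There $Z(C)=\{0\}$, so the equality in Step 4 always holds. For integer states, the algorithm uses none of the constants in (2).

**Lemma 8.** *Throughout the algorithm, all stored cuts are valid and no modulus exceeds $M$. If $\mathrm{Eval}(n,\hat z)$ returns $u$ and $(C,\ell)$, then:*

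*(a) $u$ is optimal in (1) at $\hat z$;*

*(b) the cut is valid, and $\ell(\hat z)=\underline Q_n(\hat z)=Q_n(\hat z)$;*

*(c) $\ell=Q_n$ on an affine basis of $Z(C)$.*

*Proof.* We use induction over the steps of the execution. By (A2) and the constraints of $(P_n)$, every call is made at an admissible point of the box with finite value. Stored cuts were returned by earlier calls, so they are valid.

Consider a round of node $n$ that stores no cut for a child. For each probe $z$ and child $m$, the returned cut equals $Q_m$ at $x(z)$ and was not stored. Hence $\phi_m(x(z))=Q_m(x(z))$, and

$$
\underline Q_n(z)=c_n^\top u(z)+\sum_mq_{nm}Q_m(x(z))\ge Q_n(z).
$$

Lemma 7 gives equality, so $u(z)$ is optimal in (1). Together with (6) and Lemma 7, this shows that $(C,\ell)$ is valid and that $\ell(z^i)=Q_n(z^i)$ for all $i$. If the call returns, (a)–(c) follow.

If the modulus of $a(n)$ is $M$, write $\hat z=\sum_i\alpha_iz^i$ as in (6). Proposition 3 yields

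$$
\ell(\hat z)=\sum_i\alpha_iQ_n(z^i)\ge Q_n(\hat z)=\underline Q_n(\hat z)\ge\ell(\hat z).
$$

The call then returns, and the level is not raised. □

**Theorem 9.** *Let Assumption 1 hold. Put $J=(k\Delta)^{(2k^2)^{2T+1}}$ and $M=\operatorname{lcm}(1,\dots,J)$, and use the admissible states of Proposition 5. For every choice of optimal solutions and optimal bases in Algorithm 1, the following hold.*

*(i) The algorithm stops. The policy $(u_n^*)_{n\in\mathcal N}$ is optimal, and the final root bound $\underline Q_1(0)$ equals $V^*$.*

*(ii) The total number of rounds is at most*

$$
M^{2k^2}\,(4|\mathcal N|)^{(T+2)k^{T+1}}.
$$

*Each round solves one Lagrangian dual and at most $d+2$ problems $(P_n)$, all at a single node.*

*(iii) A node whose state variables are all integer receives at most $2kJ$ binary lifting variables. Every node receives at most $3kJ+Tk^T\log_2(4|\mathcal N|)$. If all right-hand sides and bounds lie in $\nu^{-1}\mathbb Z$, every node receives at most $3kJ+d\log_2\nu$.*

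*Proof.* We first count the cuts stored for a node $m$. Let $(C,\ell)$ be one of them, and put

$$
Y=\{z\in Z(C):\ell(z)=Q_m(z)\}.
$$

By Lemma 8(c), $Y$ and $Z(C)$ have the same affine hull.

We claim that every extreme point $z$ of $\operatorname{conv}Y$ is a corner. Otherwise, take a vector $v$ as in the definition of a corner. The modulus of $C$ divides $M$, so $z\pm v\in Z(C)$. Then

$$
2\ell(z)=\ell(z+v)+\ell(z-v)\le Q_m(z+v)+Q_m(z-v)\le2Q_m(z)=2\ell(z).
$$

Both points $z\pm v$ thus belong to $Y$, contradicting extremality.

It follows that at most $d+1$ corners form an affine basis of $Z(C)$ on which $\ell=Q_m$. These corners and the modulus determine $C$ and the restriction of $\ell$ to $Z(C)$. A cut is stored only if it raises $\phi_m$ at a point of $Z(C)$, so no such restriction is stored twice for the same class. By Proposition 6, the number of cuts stored for $m$ is at most

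$$
\Phi=JW^{d+1}.
$$

Every completed round of node $n$ ends a call, stores a cut for a child, or raises the level of $a(n)$. The last two events occur at most $|\mathcal N|\Phi$ and $J$ times, respectively. By induction from the leaves, every call terminates. Lemma 8 and the recursion (1) now give (i).

Let $\rho_n$ be the number of rounds at node $n$, with $\rho_{a(1)}=0$. The node is called once by the main loop and at most $d+2$ times in each round of its parent. Therefore

$$
\rho_n\le(d+2)\rho_{a(n)}+1+J+|\mathcal N|\Phi\le(d+2)\rho_{a(n)}+3|\mathcal N|\Phi.
$$

This gives $\sum_n\rho_n\le3(d+2)^T|\mathcal N|^2JW^{d+1}$. Since $3(d+2)^TJ\le hJ\le J(J-1)\le M$, we obtain

$$
\sum_n\rho_n\le M^{3d(d+1)+1}\,|\mathcal N|^2\,\Pi^{(T+1)(d+1)}.
$$

The inequalities $2d\le k$ and $d+1\le k$ give (ii).

For (iii), the second term of (5) is at most $2d\log_2M\le2kJ$. The first term is zero for integer states. In the other cases, apply Proposition 5(b) or (c), together with

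$$
1+dT\log_2h\le1+dT\log_2L\le d\log_2M\le kJ.\qquad\square
$$

The modulus $M$ is only a worst-case limit. The proof of Lemma 8 shows that the level of a node never passes $j$ if the value functions of its children are convex on the classes modulo $\mu_j$.

## 4 Lower Bounds

### 4.1 Arbitrary Binary Liftings

Let $X_1$ be the set of feasible root states. A *binary lifting* with $K$ variables is any set $\mathfrak Z\subseteq X_1\times\{0,1\}^K$ that projects onto $X_1$. For each child $m$ of the root, let $\phi_m$ be the supremum of all affine functions of $(x,\lambda)$ that are at most $Q_m(x)$ on $\mathfrak Z$. The lifting is *exact* if the root problem over $\mathfrak Z$, with $\phi_m$ in place of $Q_m$, has value $V^*$.

For integer states and fixed $k$ and $\Delta$, Theorem 9 provides an exact lifting with $2^{2^{O(T)}}$ variables. Only the constant in the top exponent can be improved in general.

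**Theorem 10.** *For every $T\ge5$ there is a pure integer instance satisfying Assumption 1, with $T$ stages, $k=8$ and $\Delta=2$, for which every exact binary lifting has at least $2^{2^{T-3}-1}$ variables.*

*Proof.* Put $P=2^{2^{T-3}}$, $U=\operatorname{lcm}(1,\dots,P)$ and $\Gamma=3^{T-3}P$. Every node has four integer variables, which form its state. Unused variables are fixed at zero.

We first construct a *tester* of order $j$ for a relation $\xi=p\omega$. Here $\xi,\omega\in\{0,\dots,U\}$ are two coordinates of the incoming state, and $0\le p\le2^{2^j}$ is an integer. The tester is a subtree with $j+1$ stages. It is always feasible. Its value is $0$ if the relation holds and at least $3^{-j}\Gamma$ otherwise.

For $j=0$, use a leaf with variables $y^+,y^-\in\{0,\dots,2U\}$, the equation $y^+-y^-=\xi-p\omega$, and the cost $\Gamma(y^++y^-)$.

For $j\ge1$, put $Y=2^{2^{j-1}}$ and write $p=p_1p_2+p_3$ with integers $0\le p_i\le Y$ and $p_1\le p$. If $p<Y$, take $p_1=p_2=0$. Otherwise take $p_1=Y$ and divide with remainder. The top node has zero cost and chooses $\omega',\xi_1,\xi_2,\xi_3\in\{0,\dots,U\}$ subject to

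$$
\omega'=\omega,\qquad\xi_2+\xi_3=\xi.
$$

Its three equally likely children are testers of order $j-1$ for

$$
\xi_1=p_1\omega',\qquad\xi_2=p_2\xi_1,\qquad\xi_3=p_3\omega'.
$$

If $\xi=p\omega$, these three relations define a feasible choice, since each $\xi_i$ is then at most $\xi$. If $\xi\ne p\omega$, every feasible choice violates one of them. The stated properties follow by induction.

The root chooses $x\in\{0,\dots,U-1\}$ at zero cost. It has $2P$ equally likely children $(p,\sigma)$, where $1\le p\le P$ and $\sigma=\pm1$. Child $(p,\sigma)$ chooses $\xi,\omega\in\{0,\dots,U\}$ and $\rho\in\{0,\dots,p-1\}$ with $\xi+\rho=x$, at cost $\sigma\rho$. It is followed by a tester of order $T-3$ for $\xi=p\omega$. Assumption 1 holds. Failing the test costs at least $P$, which exceeds any saving in $\sigma\rho$. Hence

$$
Q_{(p,\sigma)}(x)=\sigma\cdot(x\bmod p),
$$

and every root state has expected cost $V^*=0$.

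For an exact lifting, we must therefore have $\phi_m(x,\lambda)=Q_m(x)$ for all $m$ and all $(x,\lambda)\in\mathfrak Z$. Fix $\lambda$, and put $C=\{x:(x,\lambda)\in\mathfrak Z\}$. Each $\phi_m(\cdot,\lambda)$ is convex. Using both signs $\sigma$, we see that $x\bmod p$ agrees on $C$ with an affine function.

Suppose $|C|>P$. For each $p\le P$, this affine function takes some value twice and is therefore constant. All points of $C$ are then congruent modulo $U$, which is impossible. Thus $|C|\le P$ and $2^K\ge U/P$.

Nair (1982) proved $\operatorname{lcm}(1,\dots,P)\ge2^P$ for $P\ge7$. It follows that $K\ge P-\log_2P\ge P/2$. □

### 4.2 Intervals, ReLU Cuts and Binary Expansion

Let $U=2^K$ with $K\ge1$. Consider a two-stage instance whose root chooses $x\in\{0,\dots,U-1\}$ at zero cost. Its two equally likely children have the value functions

$$
Q_\pm(x)=\min\{\pm\rho:3\omega+\rho=x,\ \rho\in\{0,1,2\},\ \omega\in\{0,\dots,U\}\}=\pm(x\bmod3).
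$$

Here $V^*=0$ and $k=\Delta=3$. Algorithm 1 needs a number of rounds bounded independently of $U$, and its modulus never exceeds $6$. The lattice cuts of Qu et al. (2026) also handle this instance directly.

**Proposition 11.** *Suppose $Q_+$ and $Q_-$ are approximated separately by valid cuts, and the resulting root bound over all states exceeds $-1/2$.*

*(a) An interval lifting with linear cuts uses at least $U/8$ intervals.*

*(b) If each cut is affine in $x$ on each of at most $\kappa$ intervals covering the range, there are at least $U/(4\kappa)$ cuts. This includes ReLU cuts, with $\kappa=2$.*

*(c) If the cuts are affine in the binary digits of $x$, there are at least $U/(2K+2)$ cuts.*

*Proof.* At least $U/2$ states are not divisible by $3$. At each of them $Q_-\le-1$, so the approximation of $Q_+$ must be positive. That approximation is nonpositive at every multiple of $3$.

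(a) On one interval, the approximation is convex. It is therefore nonpositive between the first and last multiples of $3$ in the interval. It can be positive at no more than four states there.

(b) On each piece, a cut is positive on a set of consecutive states containing no multiple of $3$. Each cut is thus positive at no more than $2\kappa$ states.

(c) Let $x^*$ maximize a given cut, and suppose $x$ differs from $x^*$ in at least two digits. Switching either or both of two such digits does not decrease the cut. Each switch changes $x$ by a nonzero residue modulo $3$, so $x$ and the three resulting states cover all residues. The cut is nonpositive at one of them, and hence at $x$. It is therefore positive at no more than $K+1$ states. □

## 5 Conclusion

Lifting by residue classes turns the asymptotic guarantee of lift-and-cut into exact finite termination. The number of Lagrangian duals is bounded in terms of the horizon, the block size, the largest matrix entry and the size of the tree alone. For integer states, the doubly exponential size of the lifting is necessary in the worst case.

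The result has several limits. It concerns Algorithm 1, which traverses the tree without sampling, and Proposition 11 shows that interval refinement cannot satisfy the same bound. We count Lagrangian duals and not the work inside them. Capacities that appear as matrix coefficients enter through $\Delta$. For continuous states, the cuts represent the value functions only at admissible points, which suffices for optimality. We have not tested the method numerically. It remains open whether the exponent of $|\mathcal N|$ can be made independent of $k$ and $T$ for this algorithm, and whether a sampled version has a comparable bound.

## References

S. Ahmed, F. G. Cabral, and B. Freitas Paulo da Costa. Stochastic Lipschitz dynamic programming. *Mathematical Programming*, 191:755–793, 2022.

A. Bansal and S. Küçükyavuz. SDDmiP.jl: A software package with a provably convergent Benders algorithm for multi-stage stochastic mixed-integer programming. arXiv:2608.05567, 2026.

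C. Brand, M. Koutecký, and S. Ordyniak. Parameterized algorithms for MILPs with small treedepth. *AAAI*, 2021. arXiv:1912.03501.

W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. *ESA*, 2021. arXiv:2012.11742.

H. Deng and W. Xie. On the ReLU Lagrangian cuts for stochastic mixed integer programming. arXiv:2411.01229, 2024.

F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. *SODA*, 2026.

R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences*, 53:260–265, 1965.

K. Halbig, T. Oertel, and D. Weninger. Exact decomposition branching exploiting lattice structures. arXiv:2410.22147, 2024.

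D. Hanson. On the product of the primes. *Canadian Mathematical Bulletin*, 15:33–37, 1972.

C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Lassota, and A. Levin. Tight lower bounds for block-structured integer programs. arXiv:2402.17290, 2024.

K. Jansen, K.-M. Klein, and A. Lassota. The double exponential runtime is tight for 2-stage stochastic ILPs. *IPCO*, 2021. arXiv:2008.12928.

K.-M. Klein. About the complexity of two-stage stochastic IPs. *Mathematical Programming*, 192, 2022. arXiv:1901.01135.

K.-M. Klein and J. Reuter. Collapsing the tower: On the complexity of multistage stochastic IPs. *SODA*, 2022. arXiv:2110.12743.

M. Koutecký, A. Lassota, and K. Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746, 2026.

G. Laporte and F. V. Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters*, 13:133–142, 1993.

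K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

M. Nair. On Chebyshev-type inequalities for primes. *American Mathematical Monthly*, 89:126–129, 1982.

J. Qu, Y. Yan, and Y.-H. Kuo. Lattice-cut decomposition for multistage stochastic integer programs. arXiv:2611.40531, 2026.

W. Romeijnders and N. van der Laan. Benders decomposition with scaled cuts for multistage stochastic mixed-integer programs. *Optimization Online*, 2024.

H. Yang and H. Yang. Globally converging algorithm for multistage stochastic mixed-integer programs via enhanced Lagrangian cuts. *Optimization Online*, 2025.

S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.

J. Zou, S. Ahmed, and X. A. Sun. Stochastic dual dynamic integer programming. *Mathematical Programming*, 175:461–502, 2019.

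## Appendix

### A Proof of Lemma 1

The induction over the tree follows the approach of Klein (2022) and Klein and Reuter (2022). We first prove the following claim for $1\le\tau\le T$.

*Suppose $\mathcal T(n)$ has at most $\tau$ stages. Let $w\in\mathcal K_n$ and $v\in L^\tau\mathbb Z^d$ satisfy $k^\tau v\preceq_\tau z(w)$. Then some integer $w'\in\mathcal K_n$ satisfies $z(w')=v$, $w'\sqsubseteq w$ and $\|w'\|\le h^\tau\|v\|$.*

Put $z=z(w)$. If $z=0$, then $v=0$ and we take $w'=0$. Assume $z\ne0$, and put $g=h_{\tau-1}$ and $G=g^{2k}$.

Consider the linear forms in $(\tilde z,\tilde u)$ given by the coordinates, their negatives, and the maps $f^\top\tilde x$ for integer $f$ with $\|f\|\le g$. Let $\mathcal P$ be the set of solutions of $A_n\tilde u=B_n\tilde z$ at which every such form that is nonnegative at $(z,u_n)$ is nonnegative. This is a pointed cone in at most $k$ variables, and it contains $(z,u_n)$. Since $(kg)^k\le G$, we can write

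$$
(z,u_n)=\sum_{i=1}^p\alpha_ig_i,
$$

where $p\le k$, $\alpha\ge0$, and the $g_i\in\mathcal P$ are integer vectors of norm at most $G$. Let $\gamma_i$ be the $z$-part of $g_i$.

The polyhedron $\{\beta\ge0:\sum_i\beta_i\gamma_i=z\}$ contains $\alpha$ and has dimension at most $p-1$. Thus $\alpha$ is a convex combination of at most $k$ of its vertices plus a nonnegative vector. One of these vertices, $\bar\beta$, has weight at least $1/k$, so $\bar\beta\le k\alpha$.

The vectors $\gamma_i$ indexed by the support $I$ of $\bar\beta$ are linearly independent. Complete them by unit vectors to a nonsingular $d\times d$ matrix $N$. Its determinant and the entries of its adjugate are bounded by $(dG)^d$. Moreover,

$$
d(dG)^d\le g^{1+(2k+1)d}\le g^{2k^2}=h_\tau.\tag{7}
$$

The rows of the adjugate are therefore among the vectors that define $\preceq_\tau$. Hence $k^\tau N^{-1}v\sqsubseteq N^{-1}z$. It follows that

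$$
v=\sum_{i\in I}\beta_i\gamma_i,\qquad0\le k^\tau\beta_i\le\bar\beta_i\le k\alpha_i.
$$

Since $\det N$ divides $L$, we also have $\beta_i\in L^{\tau-1}\mathbb Z$.

Put $(v,u_n')=\sum_{i\in I}\beta_ig_i$. This vector is integer, and its state part $x_n'$ lies in $L^{\tau-1}\mathbb Z^d$. Both $k^{\tau-1}(v,u_n')$ and $(z,u_n)-k^{\tau-1}(v,u_n')$ belong to $\mathcal P$. Consequently,

$$
(v,u_n')\sqsubseteq(z,u_n),\qquad k^{\tau-1}x_n'\preceq_{\tau-1}x_n.
$$

Cramer's rule gives $\beta_i\le d(dG)^{d-1}\|v\|$. By (7),

$$
\|(v,u_n')\|\le d(dG)^d\|v\|\le h\|v\|.
$$

If $n$ is a leaf, the claim is proved. Otherwise, apply the induction hypothesis at each child, with $x_n'$ in place of $v$, and join the resulting vectors. Their norms are at most $h^{\tau-1}\|x_n'\|\le h^\tau\|v\|$. This proves the claim.

Now let $v\in D\mathbb Z^d$ with $2v\preceq z(w)$. Since $k$ divides $L$, the vector $v/k^T$ lies in $L^T\mathbb Z^d$. Apply the claim $k^T$ times with $\tau=T$ and $v/k^T$, each time to what remains of $w$ after subtracting the earlier pieces. Before each application, the remainder has incoming state $z(w)-tv$ with $0\le t<1$. The required hypothesis $v\preceq z(w)-tv$ follows from $2v\preceq z(w)$. The sum $w'$ of the pieces satisfies $z(w')=v$, $w'\sqsubseteq w$ and $\|w'\|\le h^T\|v\|$. □

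### B Proof of Lemma 4

(a) Call a vector *$S$-null* if those of its decision coordinates that belong to $S$ vanish. By induction from the leaves, we construct a thin subtree $\mathcal T'_m$ at each $m\in\mathcal T(n)$ with the following property. Every $S$-null solution of the homogeneous equations of $\mathcal T'_m$ agrees, in its incoming state and in $u_m$, with an $S$-null vector of $\mathcal K_m$.

At a leaf, take $\mathcal T'_m=\{m\}$. At another node $m$, let $\mathcal L_l\subseteq\mathbb R^d$ be the subspace of incoming states of the $S$-null vectors of $\mathcal K_l$, for each child $l$. The intersection of these subspaces equals the intersection of at most $d$ of them. Let $\mathcal T'_m$ consist of $m$ and the subtrees $\mathcal T'_l$ of those children.

Consider an $S$-null solution on $\mathcal T'_m$. By induction, its state $x_m$ lies in $\mathcal L_l$ for each chosen child, and hence for every child. We can therefore attach an $S$-null vector of $\mathcal K_l$ at every child. This establishes the property.

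A solution of the homogeneous system of the pattern on $\mathcal T'_n$ thus agrees in $(z,u_n)$ with a vector of $\mathcal K_n$ that vanishes on all of $S$. By hypothesis, it has $y=0$.

(b) The matrix $E$ has at most $s$ columns, and its entries are bounded by $\Delta$. Its minors are therefore bounded by

$$
(s\Delta)^s\le(k\Delta)^{Tk^T}\le h.
$$

Choose a nonsingular submatrix $E'$ of order $\operatorname{rank}E$, and put $\delta=|\det E'|$. If $Ew=e$, there is also a solution $\tilde w$ supported on the columns of $E'$. On those columns it equals $(E')^{-1}e'$, where $e'$ is the part of $e$ in the rows of $E'$. The pattern determines $y$, so $w$ and $\tilde w$ have the same $y$-part. The rows of $F$ are thus rows of $\delta(E')^{-1}$ padded with zeros, or zero rows, and they have the stated bounds. □
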